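\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{A Sharp Speed Limit for Steering Many Replicator Learners in Games with Bounded Payoffs and Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Du and Dong gave conditions under which one player in a finite game can steer continuous-time follow-the-regularized-leader (FTRL) learners to any interior target, using only its own mixed strategy. We determine how fast this can be done in the most favorable game. Let there be $N$ learners with at most $N$ actions each, and a controller with $2\le m\le N$ actions. Scale the payoffs so that they are bounded by one and are $1$-Lipschitz in the largest change of any learner's strategy. For replicator dynamics, the best possible time for steering between all profiles at a fixed margin from the boundary is $\Theta(\log^2N/\log m)$.

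The lower bound holds in every such game, even for approximate steering, and extends to a class of analytic choice maps. The upper bound is attained by explicit games with two-action learners and boundedly many interactions per payoff. In these games steering is exact, under any common smooth steep regularizer. In particular, a player with two actions can set the mixed strategies of $N$ learners independently in time $O(\log^2N)$. The controls use exact knowledge of the state and switch rapidly.
\end{abstract}

\section{Introduction}
Under follow-the-regularized-leader (FTRL) dynamics, a player's mixed strategy is a fixed function of the payoffs that its actions have accumulated. Anyone who contributes to those payoffs can therefore move that strategy. Zhang, Du and Dong~\cite{zdd} turned this observation into a control problem, with one player's mixed strategy as the input and the strategies of the FTRL learners as the state. They characterize controllability for one learner, and give two sufficient conditions for several. An example based on Brockett's integrator shows that interactions among learners can let the controller steer more coordinates than it has inputs.

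These results say whether a target can be reached, but not when. For a large population the time matters, and it is not clear what to expect. A controller with $m$ actions has to set at least $N$ independent numbers, which suggests a time of order $N/m$. On the other hand, all learners move at once, and influence can cross a sparse network in time of order $\log N$. How fast can one player steer $N$ learners, if the game is as favorable as possible?

The question needs a unit of time, since multiplying the payoffs by a constant speeds up the dynamics. We call a game \emph{normalized} if its payoffs are bounded by one and the combined influence of the other learners on each payoff is at most one (Definition~\ref{def:normalized}). We assume throughout that every player has between $2$ and $N$ actions, and we steer between profiles at a fixed margin from the boundary. For replicator learners in normalized games, the answer is
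\[
\Theta\!\left(\frac{\log^2N}{\log m}\right).
\]
For bounded $m$, both of the guesses above are wrong.

We establish three things. First, in any normalized game, a time below a constant multiple of $\log^2N/\log m$ suffices to approach only $\exp(N^{9/10})$ of $2^N$ well-separated targets (Theorem~\ref{thm:lower}). This holds for large $N$ under an analyticity assumption that the entropic regularizer satisfies. Second, we construct normalized games with two-action learners that are steered exactly in time $O(\log^2N/\log m)$, under any common smooth steep regularizer (Theorem~\ref{thm:upper}). Third, for replicator learners and $m\ge3$, these games satisfy the hypotheses of~\cite[Theorem~2]{zdd}, so the bound is the best speed achievable under that theorem (Corollary~\ref{cor:tight}). The construction also covers $m=2$. Neither multi-learner theorem of~\cite{zdd} applies there, because a single control vector field cannot meet their rank condition.

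\section{Related Works}
\subsection{Steering and Strategizing Against Learners}
The closest work is~\cite{zdd}, whose model we use. Work on strategizing against learners studies the payoff of the strategic player and the complexity of optimizing it~\cite{deng,su}. Lower bounds on time are known for the convergence of uncontrolled FTRL in potential games~\cite{anagnostides}. Replicator dynamics can also be chaotic~\cite{sato} and can simulate Turing machines~\cite{andrade}. We know of no earlier result on how the best achievable steering time grows with the number of learners.

\subsection{Limits on Controlling Large Systems}
For stable symmetric linear networks with a bounded number of control nodes, Pasqualetti, Zampieri and Bullo~\cite{pzb} show that the control energy grows exponentially with the size of the network. Our games behave very differently: one bounded scalar input, applied for polylogarithmic time, suffices.

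Shirikyan~\cite{shirikyan} used the metric entropy of attainable sets as an obstruction to controllability, and Kolmogorov widths of such sets are estimated in~\cite{zuyev}. Our lower bound is an entropy argument of this kind. It uses the Chen--Fliess expansion~\cite{fliess} and Maurey's sampling argument~\cite{pisier}. We balance the order of the expansion against the number of time steps, as is done for product formulas in~\cite{berry}. The game structure enters through the fact that independent randomization by $N$ learners smooths any bounded payoff at scale $N^{-1/2}$.

\subsection{Targeting and Borrowed Memory}
The idea that chaos turns a tiny perturbation into a prescribed large one in logarithmic time is due to Shinbrot, Ott, Grebogi and Yorke~\cite{sogy}. We create the instability with random alternating shears in the manner of Pierrehumbert~\cite{pierrehumbert}. We estimate it through a negative moment of the separation of trajectories, a standard device in the study of mixing~\cite{bcg}.

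Our setting has the added difficulty that every learner starts at an arbitrary state and has its own target, so none can serve as initialized workspace. We borrow learners and restore them exactly. This follows the register programs of Ben-Or and Cleve~\cite{benor} and catalytic computation~\cite{catalytic}.

\section{Notation}
We write $[N]=\{1,\dots,N\}$. The probability simplex in $\bbR^n$ is $\Delta_n$, and its relative interior is $\Delta_n^\circ$. The standard basis vectors are $e_i$, and the coordinate vector fields are $\partial_i$. Logarithms are natural, and $\|\cdot\|$ is the maximum norm. For strategy profiles,
\[
\dist(x,x'):=\max_i\|x_i-x_i'\|_1 .
\]
For a real function $\theta$ on a set $J$, we put $\osc_J\theta:=\sup_J\theta-\inf_J\theta$.

\section{Preliminaries}
\subsection{Finite Games}
There are $N$ learners and one controller. Learner $i$ has $n_i$ actions and the controller has $m$, where
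\[
2\le n_i\le N,\qquad 2\le m\le N.
\]
Let $d=\sum_in_i$ and $\cX^\circ=\prod_i\Delta_{n_i}^\circ$. Suppose the controller plays action $k$ and the learners play $x$. We stack the learners' payoff vectors into $a_k(x)\in\bbR^d$. The entry for action $\ell_i$ of learner $i$ is
\begin{equation}\label{eq:payoff}
\sum_{\ell_{-i}}r_i(\ell_i,\ell_{-i},k)\prod_{j\ne i}x_j(\ell_j),
\end{equation}
where $r_i$ is the utility of learner $i$.

\subsection{Continuous-Time FTRL}
Learner $i$ has a regularizer $h_i$ and the choice map
\[
Q_i(y_i)=\argmax_{x_i\in\Delta_{n_i}}\{\langle x_i,y_i\rangle-h_i(x_i)\}.
\]
With $Q=(Q_1,\dots,Q_N)$, the controlled dynamics are
\begin{equation}\label{eq:system}
x=Q(y),\qquad \dot y=\sum_{k=1}^mu_k\,a_k(x),\qquad u\in\Delta_m,
\end{equation}
where $u$ is piecewise constant in time. The following is a standing assumption.

\begin{assumption}[Smooth steep regularizers]\label{asm:steep}
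Each $h_i$ is continuous and strictly convex on $\Delta_{n_i}$. On $\Delta_{n_i}^\circ$ it is smooth, with positive definite Hessian along the simplex. All values of $Q_i$ lie in $\Delta_{n_i}^\circ$.
\end{assumption}

By~\cite[Lemma~1]{zdd}, $Q_i$ then induces a diffeomorphism from $\bbR^{n_i}$ modulo constant vectors onto $\Delta_{n_i}^\circ$. Hence \eqref{eq:system} is a control system on $\cX^\circ$. The lower bound needs one more assumption.

\begin{assumption}[Analytic choice maps]\label{asm:analytic}
There is $\kappa\ge1$ such that each $Q_i$ extends holomorphically to $\{\|\Imag y_i\|<1/\kappa\}$, where it satisfies
\[
\|Q_i(y_i)\|_1\le1+\kappa^2\|\Imag y_i\|^2 .
\]
\end{assumption}

The entropic regularizer, which gives replicator dynamics, satisfies this with $\kappa=1$ for any number of actions (Section~\ref{sec:choice}).

\subsection{Geometric Control}
For a complete vector field $V$ and $t\in\bbR$, the \emph{step} $(V,t)$ is the time-$t$ flow of $V$. Its \emph{amount} is $t$ and its \emph{size} is $|t|$. A \emph{word} is a finite sequence of steps, applied from left to right. Its inverse is obtained by reversing the order and negating the amounts. The \emph{orbit} of a point under a family of vector fields is the set reached by following their flows forward or backward. The family is \emph{bracket generating} if its Lie algebra spans the tangent space everywhere.

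\begin{proposition}[Chow--Rashevskii; Nagano~{\cite[Ch.~5]{agrachev}}]\label{prop:chow}
A bracket generating family of smooth vector fields on a connected manifold has a single orbit. For real-analytic families, the converse also holds.
\end{proposition}

We also need a standard uniformity statement.

\begin{proposition}\label{prop:uniform}
Suppose finitely many complete smooth vector fields on $\bbR^k$ have a single orbit. For every compact set there is $l$ such that any two of its points are joined by a word with at most $l$ steps, each of size at most $l$.
\end{proposition}
\begin{proof}
Let $U_l$ be the compact set reached from $0$ by such words. These sets cover $\bbR^k$, so one has an interior point by Baire's theorem. Words are diffeomorphisms, and they carry that point to any other. Hence the interiors of the increasing sets $U_l$ cover $\bbR^k$, and one of them contains the given compact set. Join two points through $0$ and double $l$.
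\end{proof}

\section{Problem Formulation}
\subsection{Normalized games}
\begin{definition}[Normalized Game]\label{def:normalized}
A game is normalized if all learner utilities lie in $[-1,1]$ and, for all $k\in[m]$ and all profiles $x,x'$,
\[
\|a_k(x)-a_k(x')\|\le\dist(x,x').
\]
\end{definition}

Every game becomes normalized when its utilities are divided by a large enough $\lambda$, and this multiplies all times by $\lambda$. Suppose the utilities are bounded by $B$ and each depends on at most $\nu\ge1$ other learners. Changing one strategy at a time in \eqref{eq:payoff} shows that $\lambda=B\nu$ suffices. For polymatrix interactions of any degree, $\lambda=B$ suffices (Section~\ref{sec:polymatrix}).

\subsection{Steering time}
Let $\cR(T,x)$ be the set of profiles attainable from $x$ in time at most $T$. Approaching the boundary takes unbounded time even for one learner, so we fix a margin $\delta\in(0,1/2]$ and put
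\[
\cK_\delta:=\{x\in\cX^\circ: x_i(\ell)\ge\delta/n_i\text{ for all }i,\ell\}.
\]

\begin{definition}[Steering Time]
The steering time of a game $\Gamma$ is
\[
T_\delta(\Gamma):=\inf\{T:\cK_\delta\subset\cR(T,x)\text{ for all }x\in\cK_\delta\},
\]
with $\inf\emptyset=\infty$. Trajectories may leave $\cK_\delta$.
\end{definition}

If $T_\delta(\Gamma)<\infty$ for every $\delta$, then \eqref{eq:system} is controllable on $\cX^\circ$. We compare steering times with
\[
\Lambda:=\frac{\log^2N}{\log m},\qquad\log N\le\Lambda\le2\log^2N .
\]

\section{Main Results}
\subsection{A Lower Bound for All Normalized Games}
Our first result shows that the attainable set stays small until a time of order $\Lambda$.

\begin{theorem}[Lower bound on the steering time]\label{thm:lower}
For every $\kappa\ge1$ there is $N_0$ with the following property. Consider a normalized game $\Gamma$ with $N\ge N_0$ learners that satisfy Assumptions~\ref{asm:steep} and~\ref{asm:analytic}, and let $T=\Lambda/(1000\kappa)$. For every $x\in\cX^\circ$, the set $\cR(T,x)$ is covered by at most $\exp(N^{9/10})$ sets of diameter at most $e^{-\Lambda/100}$. Consequently, for all $\delta\in(0,1/2]$,
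\[
T_\delta(\Gamma)\ge\frac{1}{1000\kappa}\,\frac{\log^2N}{\log m}.
\]
\end{theorem}

The reason is that, on a short interval, a control acts almost entirely through a few iterated integrals. For $u:[0,\tau]\to\Delta_m\cup\{0\}$ and $\alpha\in[m]^j$, define
\[
I_\alpha(u):=\frac{j!}{\tau^j}\int_{\tau>t_1>\dots>t_j>0}u_{\alpha_1}(t_1)\cdots u_{\alpha_j}(t_j)\,dt .
\]
These numbers are nonnegative, and those of a given length $j$ sum to at most one.

\begin{lemma}\label{lem:expansion}
Let $f_1,\dots,f_m$ be vector fields on $\bbR^d$ that extend holomorphically to $\{\|\Imag y\|<\rho\}$, with $\|f_k\|\le3$ there. Let $p\ge1$ and $9\tau/\rho\le\beta\le1$. Suppose that
\[
|I_\alpha(u)-I_\alpha(u')|\le(\beta/m)^p
\]
for all $\alpha$ of length at most $p$. Then the solutions $y,y'$ of $\dot y=\sum_ku_kf_k(y)$ under $u,u'$, started at a common real point, satisfy
\[
\|y(\tau)-y'(\tau)\|\le12\tau\beta^p .
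\]
\end{lemma}
\begin{proof}
Put $G_k=f_k$ and $G_{(\alpha,k)}=DG_\alpha\,f_k$. Let $\alpha$ have length $j$. Apply Cauchy's estimate $j-1$ times, each time along the complex line in the direction of the relevant $f_k$, and each time shrinking $\rho$ by $\rho/j$. This gives $\|G_\alpha\|\le3(3j/\rho)^{j-1}$ on $\bbR^d$. Since $j^{j-1}/j!\le3^{j-1}$,
\begin{equation}\label{eq:cauchy}
\frac{\tau^j}{j!}\sup_{\bbR^d}\|G_\alpha\|\le3\tau\beta^{j-1}.
\end{equation}
Along a solution, $\frac{d}{dt}G_\alpha(y)=\sum_ku_kG_{(\alpha,k)}(y)$. Integrating repeatedly gives
\[
y(\tau)=y(0)+\sum_{j=1}^p\frac{\tau^j}{j!}\sum_{\alpha\in[m]^j}I_\alpha(u)G_\alpha(y(0))+\mathrm{Rem}.
\]
The remainder is the sum, over $\alpha\in[m]^{p+1}$, of the integrals of $u_{\alpha_1}(t_1)\cdots u_{\alpha_{p+1}}(t_{p+1})G_\alpha(y(t_{p+1}))$ over $\tau>t_1>\dots>t_{p+1}>0$. By \eqref{eq:cauchy}, its norm is at most $3\tau\beta^p$.

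There are at most $2m^p$ indices of length at most $p$. The main terms for $u$ and $u'$ therefore differ by at most $2m^p(\beta/m)^p\cdot3\tau=6\tau\beta^p$. Adding the two remainders proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Implied constants depend only on $\kappa$, and $N$ is taken large. Fix an initial dual state for $x$, and put
\[
\tau=N^{-3/4},\qquad r=\lceil T/\tau\rceil,\qquad L=2\kappa .
\]
Extend each control by $u=0$ up to time $r\tau\le T+1$. This does not change its endpoint. Note that $e^{Lr\tau}=O(e^{\Lambda/500})$.

\noindent\emph{Step 1: Regularity of the vector fields.}
Let $f_k=a_k\circ Q$. On the domain in Assumption~\ref{asm:analytic} we have $\|Q_i\|_1\le2$. Cauchy's estimate then gives
\[
\dist(Q(y),Q(y'))\le L\|y-y'\|
\]
for real $y,y'$. As the game is normalized, each $f_k$ is $L$-Lipschitz and bounded by one on $\bbR^d$.

Let $\rho=1/(\kappa\sqrt N)$. If $\|\Imag y\|<\rho$, then $\|Q_j(y_j)\|_1\le1+1/N$ for every $j$. By \eqref{eq:payoff},
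\[
\|f_k(y)\|\le(1+1/N)^N<3 .
\]

\noindent\emph{Step 2: The case $m\le N^{1/8}$.}
Choose
\[
\beta=N^{-1/5},\qquad p=\left\lfloor\frac{\log N}{8\log m}\right\rfloor\ge\frac{\log N}{16\log m}.
\]
Then $9\tau/\rho=9\kappa N^{-1/4}\le\beta$. Also $m^p\le N^{1/8}$ and $\beta^p\le e^{-\Lambda/80}$.

Divide $[0,1]$ into $\lceil(m/\beta)^p\rceil$ equal cells. Put two controls in the same class if, on each of the $r$ time intervals of length $\tau$, their values of $I_\alpha$ lie in the same cell for every $\alpha$ of length at most $p$. The logarithm of the number of classes is at most
\[
2m^pr\log\lceil(m/\beta)^p\rceil=O(N^{7/8}\log^4N)\le N^{9/10}.
\]
For two controls in one class, let $D_l$ be the distance between the dual states at time $l\tau$. Lemma~\ref{lem:expansion} and Gr\"onwall's inequality give $D_{l+1}\le e^{L\tau}D_l+12\tau\beta^p$. The final profiles are thus at distance at most
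\[
12Lr\tau e^{Lr\tau}\beta^p=O(\Lambda)\,e^{-(1/80-1/500)\Lambda}\le e^{-\Lambda/100}.
\]

\noindent\emph{Step 3: The case $m>N^{1/8}$.}
Now $\Lambda<8\log N$. Put $f_0=0$ and $u_0=1-\sum_{k\ge1}u_k$. Consider all sequences
\[
\hat y_0=y(0),\qquad\hat y_{l+1}=\hat y_l+\tau f_{k_l}(\hat y_l),
\]
with $k_0,\dots,k_{r-1}\in\{0,\dots,m\}$. There are at most $(m+1)^r\le\exp(N^{9/10})$ of them. We show that one of them follows any given trajectory.

Write $y^l=y(l\tau)$. Draw the $k_l$ independently, with the probability of $k$ equal to the average of $u_k$ over $[l\tau,(l+1)\tau]$. Then
\[
\|y^{l+1}-y^l-\tau\,\bbE f_{k_l}(y^l)\|\le L\tau^2 .
\]
Let $M_l=\tau\sum_{j<l}\bigl(f_{k_j}(y^j)-\bbE f_{k_j}(y^j)\bigr)$. Hoeffding's inequality and a union bound give
\[
\Pr\Bigl(\max_{l\le r}\|M_l\|>N^{-1/3}\Bigr)\le2rd\exp\Bigl(-\frac{N^{-2/3}}{2r\tau^2}\Bigr).
\]
This is less than one, because $d\le N^2$ and $r\tau^2=O(N^{-3/4}\log N)$. For an outcome outside this event,
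\[
\|\hat y_l-y^l\|\le N^{-1/3}+Lr\tau^2+L\tau\sum_{j<l}\|\hat y_j-y^j\|.
\]
The discrete Gr\"onwall inequality yields
\[
\|\hat y_r-y^r\|=O(N^{-1/3+8/500})=O(N^{-3/10}).
\]
Since $e^{-\Lambda/100}\ge N^{-2/25}$, balls around the points $Q(\hat y_r)$ form the required cover.

\noindent\emph{Step 4: Counting targets.}
Let each learner play uniformly with probability $1/2$, and put the remaining mass on its first or its second action. This gives $2^N$ points of $\cK_\delta$ at mutual distance one. Each set of the cover contains at most one of them, and $\exp(N^{9/10})<2^N$. Hence $\cK_\delta\not\subset\cR(T,x)$.
\end{proof}

\begin{remark}
The same count applies to approximate steering. For large $N$, at most $\exp(N^{9/10})$ of these $2^N$ targets lie within distance $1/3$ of $\cR(T,x)$.
\end{remark}

\subsection{Games That Attain the Bound}
We now match Theorem~\ref{thm:lower}. Assumption~\ref{asm:analytic} is not needed here.

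\begin{theorem}[Exact steering in time $O(\Lambda)$]\label{thm:upper}
For all $N\ge70$ and $2\le m\le N$, there is an explicit normalized game $\Gamma_{N,m}$ with the following properties.
\begin{enumerate}
\item Each learner has two actions, and its utility depends on at most $70$ other learners.
\item If $m\ge3$, the controller's uniform strategy is uniformly neutralizing: it makes every learner indifferent between its actions at every profile.
\item If all learners use a regularizer $h$ satisfying Assumption~\ref{asm:steep}, then for every $\delta\in(0,1/2]$,
\[
T_\delta(\Gamma_{N,m})\le C(h,\delta)\,\frac{\log^2N}{\log m}.
\]
\end{enumerate}
The game does not depend on $h$ or $\delta$.
\end{theorem}

The construction has three parts. A tree of interactions lets the controller give every learner an independent displacement of size $e^{-O(\Lambda)}$ in bounded time. Coupled matching-pennies games then amplify these displacements simultaneously, in time $O(\Lambda)$. Finally, a bounded number of extra learners reduces the number of controller actions to three or two.

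We first choose coordinates. Let $\xi_i=x_i(1)-x_i(2)$, and let $z_i$ be $y_i(1)-y_i(2)$ shifted by a constant so that $z_i=0$ when $\xi_i=0$. By Assumption~\ref{asm:steep},
\[
\xi_i=\sigma(z_i),
\]
where $\sigma:\bbR\to(-1,1)$ is a smooth bijection with $\sigma'>0$ and $\sigma(0)=0$. Put $S(z)=\int_0^z\sigma$. The set $\cK_\delta$ lies in a box $[-R,R]^N$, with $R\ge1$ depending only on $h$ and $\delta$. In this subsection, implied constants depend only on $h$ and $R$.

Call $V=\sum_iV^i\partial_i$ a \emph{game field} if each $V^i$ is a multiaffine function of $(\xi_j)_{j\ne i}$. Game fields are smooth and bounded, hence complete. Any game fields $F_1,\dots,F_m$ define a game, as follows. Encode each learner's two actions as $+1$ and $-1$. When the controller plays $k$, the first action of learner $i$ pays $F_k^i$ evaluated at the other learners' actions, and its second action pays zero. Then \eqref{eq:system} becomes
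\begin{equation}\label{eq:fields}
\dot z=\sum_{k=1}^mu_kF_k(z).
\end{equation}

\subsubsection{Small displacements}
Let $n\ge8$ and $2\le b\le n$. Place $n$ learners on a rooted $b$-ary tree, filled level by level. Its depth is $D\le\lceil\log_bn\rceil$. Write $\pi(i)$ for the parent of $i$. The $2b+1$ \emph{tree fields} are $\partial_{\mathrm{root}}$ and
\[
W_{j,\chi}=\sum_i\xi_{\pi(i)}\partial_i,\qquad j\in[b],\quad\chi\in\{0,1\}.
\]
The sum runs over the nodes $i$ that are the $j$th child of their parent and whose depth has parity $\chi$. No coordinate that $W_{j,\chi}$ moves appears in its coefficients. So the step $(W_{j,\chi},t)$ adds exactly $t\sigma(z_{\pi(i)})$ to each such $z_i$.

\begin{lemma}\label{lem:write}
For each $R\ge1$ there is $\epsilon\in(0,1]$, with
\[
\log(1/\epsilon)=O(\log^2n/\log b),
\]
such that the following holds. If $\|z\|\le R$ and $\|v\|\le\epsilon$, then a word in the tree fields takes $z$ to $z+v$. It has at most $6n^2$ steps, each of size at most $n^{-24}$.
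\end{lemma}
\begin{proof}
Let $t=n^{-24}$ and $\mu=\min\{1,\min_{|s|\le R+1}\sigma'(s)\}$. We prove the following claim by induction on $l$. If node $i$ has depth $l$, and
\[
\|z\|+lt\le R+1,\qquad|a|\le t(\mu t)^l,
\]
then at most $3\cdot2^l-2$ steps of size at most $t$ take $z$ to $z+ae_i$.

For $l=0$, use $(\partial_{\mathrm{root}},a)$. For $l\ge1$, let $j=\pi(i)$, and let $W$ be the tree field that moves $i$. Since $\sigma'\ge\mu$ on $[z_j-t,z_j+t]$, there is $a'$ with
\[
|a'|\le t(\mu t)^{l-1},\qquad t\bigl(\sigma(z_j+a')-\sigma(z_j)\bigr)=a .
\]
Add $a'$ to $z_j$, apply $(W,t)$, subtract $a'$ from $z_j$, and apply $(W,-t)$. The first and third operations use the induction hypothesis. It applies to the third because the state then has norm at most $\|z\|+t$.

Among the nodes that $W$ moves, only $i$ has parent $j$. The two $W$ steps therefore cancel at every other node, and together add $a$ to $z_i$. The number of steps is at most $2(3\cdot2^{l-1}-2)+2$. This proves the claim.

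Take $\epsilon=(\mu t)^{D+1}$ and apply the claim to each node in turn. Between applications the state has norm at most $R+t$, and $(D+1)t\le1$. The total number of steps is at most $3n2^D\le6n^2$. The bound on $\log(1/\epsilon)$ follows from $D+1\le3\log n/\log b$.
\end{proof}

\subsubsection{Amplification}
Let $\varphi^\theta$ be the flow of the matching-pennies system
\[
\dot p=\sigma(q),\qquad\dot q=-\sigma(p).
\]
It conserves $S(p)+S(q)$, as is well known~\cite{mpp}. Choose a compact annulus
\[
\Omega=\{S(1)\le S(p)+S(q)\le\mathrm{const}\}
\]
that contains $[1,2R+1]\times[-R,R]$. For $a\in\Omega$, let $\gamma_a(\theta)\in\bbR^2$ be obtained by applying $\sigma$ to both coordinates of $\varphi^\theta(a)$. There are constants $P\ge1$ and $c>0$ such that, for all $a\in\Omega$:
\begin{enumerate}
\item[(a)] $\gamma_a$ is periodic, with period at most $P$;
\item[(b)] $\gamma_a$ passes through points $(c_+,0)$ and $(-c_-,0)$ with $c_\pm\ge c$;
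\item[(c)] $\gamma_a$ maps every closed interval of length $\ell\le P$ to a set of diameter at least $c\ell$.
\end{enumerate}
Indeed, the angular speed $(p\sigma(p)+q\sigma(q))/(p^2+q^2)$ has a positive lower bound on $\Omega$, and the conserved quantity increases strictly along rays. So every orbit closes after one turn around the origin, which gives (a) and (b). By compactness, $\|\gamma_a'\|$ has a positive lower bound and $\|\gamma_a''\|$ has an upper bound. This gives (c) for $\ell$ below a fixed threshold, and then for all $\ell\le P$ after decreasing $c$.

We let two such oscillators, based at $a,a'\in\Omega$, advance each other's phases in turn. Given $\lambda_1,\lambda_2,\ldots\in\bbR^2$, define functions of $s\in[0,\epsilon]$ by $\theta_0=0$, $\theta_1=s$ and
\begin{equation}\label{eq:phases}
\theta_{j+1}=\theta_{j-1}+\langle\lambda_j,\gamma_j(\theta_j)\rangle .
\end{equation}
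Here $\gamma_j=\gamma_a$ for odd $j$ and $\gamma_j=\gamma_{a'}$ for even $j$. The next lemma shows that a single sequence $(\lambda_j)$ works for many pairs at once.

\begin{lemma}\label{lem:amplify}
Let $K=\max\{32,P\}/c$ and $\epsilon\in(0,1]$. For any list of at most $n$ pairs $(a,a')\in\Omega^2$, there are an odd $k=O(\log(n/\epsilon))$ and $\lambda_1,\dots,\lambda_{k-1}\in[K,2K]^2$ such that $\osc_{[0,\epsilon]}\theta_k\ge P$ for every pair in the list.
\end{lemma}
\begin{proof}
Draw the $\lambda_j$ independently and uniformly from $[K,2K]^2$. Fix one pair and put $\omega_j=\osc_{[0,\epsilon]}\theta_j$. Let $\cB_j$ be the event that $\omega_1,\dots,\omega_j<P$. Both $\omega_j$ and $\cB_j$ are determined by $\lambda_1,\dots,\lambda_{j-1}$.

\noindent\emph{Step 1: The oscillation reaches $P$.}
Condition on $\lambda_1,\dots,\lambda_{j-1}$, and suppose $0<\omega_j<P$. By (c), there are $s,s'$ for which some coordinate of $\gamma_j(\theta_j(s))-\gamma_j(\theta_j(s'))$ has modulus at least $c\omega_j$. Condition also on the other coordinate of $\lambda_j$. Then $\theta_{j+1}(s)-\theta_{j+1}(s')$ is uniform on an interval of length $\ell\ge cK\omega_j\ge32\omega_j$. So $\omega_{j+1}>0$ almost surely, and the conditional expectation of $\omega_{j+1}^{-1/2}$ is at most
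\[
\frac1\ell\int_{-\ell/2}^{\ell/2}|v|^{-1/2}dv=\sqrt{8/\ell}\le\tfrac12\,\omega_j^{-1/2}.
\]
By induction, $\bbE[\omega_k^{-1/2};\cB_k]\le2^{1-k}\epsilon^{-1/2}$. Therefore
\[
\Pr(\cB_k)\le2^{1-k}\sqrt{P/\epsilon}.
\]
Choose the least odd $k$ that makes this less than $1/n$. By a union bound, there is a choice of $(\lambda_j)$ for which every pair has $\omega_j\ge P$ at some $j\le k$.

\noindent\emph{Step 2: It then stays at least $P$.}
Call $j$ good if some closed interval $J\subset[0,\epsilon]$ satisfies
\[
\osc_J\theta_{j-1}\le P=\osc_J\theta_j .
\]
The first $j$ with $\omega_j\ge P$ is good: we have $\omega_{j-1}<P$, and we can shrink $[0,\epsilon]$ until $\osc\theta_j=P$.

If $j$ is good, then $\theta_j(J)$ contains a full period of $\gamma_j$. By (b) and \eqref{eq:phases},
\[
\osc_J\theta_{j+1}\ge2cK-P\ge P .
\]
Shrinking $J$ shows that $j+1$ is good. Hence $k$ is good for every pair.
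\end{proof}

Now number the $n$ learners cyclically. Learner $i$ will borrow the pairs $(i+1,i+2)$ and $(i+3,i+4)$ as oscillators. Each window $\{i,\dots,i+4\}$ meets at most eight others. Greedy coloring thus splits the learners into nine classes, possibly empty, so that the windows within a class are disjoint.

Put $Z_j=\xi_{j+1}\partial_j-\xi_j\partial_{j+1}$. For each class $\cI$, define six game fields, with sums over $i\in\cI$:
\begin{align*}
U_1&=\textstyle\sum\xi_{i+1}Z_{i+3},&U_2&=\textstyle\sum\xi_{i+2}Z_{i+3},\\
U_3&=\textstyle\sum\xi_{i+3}Z_{i+1},&U_4&=\textstyle\sum\xi_{i+4}Z_{i+1},\\
U_5&=\textstyle\sum(\partial_{i+1}+\partial_{i+3}),&U_6&=\textstyle\sum\xi_{i+1}\partial_i .
\end{align*}
We call these $54$ fields the \emph{block fields}.

\begin{lemma}\label{lem:words}
Any $z\in[-R,R]^n$ is taken to any $z'\in[-R,R]^n$ by a word that consists of
\begin{enumerate}
\item $O(n^2)$ tree steps of size at most $n^{-24}$, and
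\item $O(\log^2n/\log b)$ block steps of size $O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat one class $\cI$. We replace $z_i$ by $z_i'$ for all $i\in\cI$, and restore every other coordinate.

Let $\epsilon$ be given by Lemma~\ref{lem:write} for the radius $2R+2$. Apply $(U_5,R+1)$. The two oscillators of each $i\in\cI$ are now at points $a_i,a_i'\in\Omega$. Choose $k$ and $(\lambda_j)$ for these pairs by Lemma~\ref{lem:amplify}.

Let $s_i\in[0,\epsilon]$ be numbers to be chosen. Since $\|\varphi^{s_i}(a_i)-a_i\|\le\epsilon$, Lemma~\ref{lem:write} moves every first oscillator from $a_i$ to $\varphi^{s_i}(a_i)$, with no other net change.

Next, for $j=1,\dots,k-1$, take two steps whose amounts are the two coordinates of $\lambda_j$. Use $U_1,U_2$ for odd $j$, and $U_3,U_4$ for even $j$. During these two steps, one oscillator of each window is fixed and the other follows $\varphi$. The phases thus obey \eqref{eq:phases}, and at the end $\xi_{i+1}$ is the first coordinate of $\gamma_{a_i}(\theta_k(s_i))$. By Lemma~\ref{lem:amplify}, (a) and (b), we can choose each $s_i$ separately so that
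\[
\xi_{i+1}=\frac{c\,(z_i'-z_i)}{2R}\in[-c,c].
\]
The step $(U_6,2R/c)$ then moves $z_i$ to $z_i'$ for all $i\in\cI$.

The fields $U_1,\dots,U_5$ neither move nor depend on the coordinates in $\cI$. So inverting the steps in $U_1,\dots,U_4$ returns the oscillators to $\varphi^{s_i}(a_i)$ and $a_i'$. The state now has norm at most $2R+2$, and Lemma~\ref{lem:write} returns the first oscillators to $a_i$. Finish with $(U_5,-R-1)$.

We have used at most $12n^2$ tree steps and $O(k)=O(\log^2n/\log b)$ block steps.
\end{proof}

\subsubsection{Reduction to two vector fields}
Take $b=2$. Let $V_1=0$, let $V_2,\dots,V_6$ be the tree fields, and let $V_7,\dots,V_{60}$ be the block fields. Add $61$ learners, called \emph{selectors}, with coordinates $\zeta=(\zeta_0,\dots,\zeta_{60})$. For $0\le k\le60$, put
\[
g_k(\zeta)=\prod_{j\in[60]\setminus\{k\}}\sigma(\zeta_j).
\]
Define the game fields
\begin{align*}
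X&=\sum_{j=1}^{60}\bigl(2+\sigma(\zeta_{j-1})\bigr)\partial_{\zeta_j},\\
Y&=g_0\,\partial_{\zeta_0}+\sum_{k=1}^{60}g_kV_k .
\end{align*}

For the case $m=2$ we need to track one more quantity. Given an initial \emph{level} $E$, the level after some steps of a word is $E$ plus the sum of their amounts.

\begin{lemma}\label{lem:two}
Take any two states in $[-R,R]^{61+n}$ and any $E,E'\in[0,R]$. Some word in $X$ and $Y$ takes the first state to the second and takes the level from $E$ to $E'$, with all levels nonnegative. It consists of
\begin{enumerate}
\item $O(n^2)$ steps between levels that are $O(n^{-4})$, and
\item $O(\log^2n)$ steps between levels that are $O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: Selecting a field.}
Put $\vartheta_k=(k-1)n^{-4}$ for $1\le k\le6$, and $\vartheta_k=k$ for $7\le k\le60$. Define an integral curve $\zeta^*$ of $X$ recursively by $\zeta_0^*=0$ and
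\[
\zeta_k^*(\vartheta)=\int_{\vartheta_k}^{\vartheta}\bigl(2+\sigma(\zeta_{k-1}^*(v))\bigr)dv .
\]
We call $\zeta^*(0)\in[-180,180]^{61}$ the \emph{home} position.

At $\zeta^*(\vartheta_k)$ we have $\zeta_k=0$. There $Y$ fixes the selectors and equals $\bar g_kV_k$, where $\bar g_k=g_k(\zeta^*(\vartheta_k))$. In particular $Y=0$ at home. Since $|\zeta_j^*(\vartheta_k)|\ge|\vartheta_j-\vartheta_k|$,
\[
1/|\bar g_k|=\begin{cases}O(n^{20}),&k\le6,\\O(1),&k\ge7.\end{cases}
\]
To perform $(V_k,t)$ from home at level zero, put $a=t/\bar g_k$ and apply
\[
(Y,|a|),\ (X,\vartheta_k),\ (Y,a),\ (X,-\vartheta_k),\ (Y,-|a|-a).
\]
The first and last steps change only the level. This word acts on $z$ exactly as $(V_k,t)$ does, and it ends at home at level zero. Its levels lie in $[0,2|a|+\vartheta_k]$. They are therefore $O(n^{-4})$ for the tree steps of Lemma~\ref{lem:words}, and $O(1)$ for its block steps.

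\noindent\emph{Step 2: The selectors have a single orbit.}
The selectors evolve independently of $z$, under the fields $X$ and $g_0\partial_{\zeta_0}$. For $j<60$,
\[
[X,\partial_{\zeta_j}]=-\sigma'(\zeta_j)\,\partial_{\zeta_{j+1}}.
\]
By induction, bracketing $\partial_{\zeta_0}$ with $X$ a total of $j\le60$ times gives a combination of $\partial_{\zeta_0},\dots,\partial_{\zeta_j}$ whose last coefficient never vanishes. Multiplying a generator by a nonvanishing function does not change the span of the Lie algebra at a point. So the two fields are bracket generating on the open set $\{g_0\ne0\}$.

By Proposition~\ref{prop:chow}, each point of this set is interior to its orbit. Every trajectory of $X$ meets the set, because $\zeta_1,\dots,\zeta_{60}$ increase strictly along it. Hence all orbits are open. As $\bbR^{61}$ is connected, there is only one.

\noindent\emph{Step 3: Going home.}
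Start at the first state and level $E$. Apply $(Y,R)$, which leaves $\zeta_1$ unchanged. Then take an $X$ step of size at most $R$ that makes $\zeta_1=0$. The level is still nonnegative, and $\|\zeta\|\le4R$.

By Proposition~\ref{prop:uniform}, the selectors can now be taken home in at most $l$ steps of size at most $l$, where $l=O(1)$. Before doing so, apply $(Y,l^2)$. This fixes the selectors, since $g_0=0$, and it keeps the subsequent levels nonnegative. Once at home, use one more $Y$ step to bring the level to zero.

The resulting word $H$ has $O(1)$ steps of size $O(1)$. It therefore changes $z$ by $O(1)$ in the maximum norm.

\noindent\emph{Step 4: Assembling the word.}
Construct $H'$ in the same way from the second state and $E'$. The words $H$ and $H'$ end at home at level zero, with $z$ in a box of radius $O(1)$. Join their two endpoints using Lemma~\ref{lem:words} for that box, performing each step as in Step~1. The required word is $H$, then this connection, then the inverse of $H'$. The inverse visits the levels of $H'$ in reverse order, so it stays nonnegative and ends at $E'$.
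\end{proof}

It remains to turn these words into controls with values in $\Delta_m$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We specify the fields $F_k$ in \eqref{eq:fields}, and normalize at the end.

\noindent\emph{Step 1: The case $m\ge118$.}
Take $n=N$ and $b=\lfloor(m-110)/4\rfloor\ge2$. Use the $2b+55$ tree and block fields together with their negatives, and let any remaining $F_k$ be zero. The fields sum to zero, so the uniform strategy is uniformly neutralizing.

A step of size $t$ is performed by playing one pure action for time $t$. By Lemma~\ref{lem:words}, the total time is $O(\log^2N/\log b)$. This is $O(\Lambda)$, because $m\le4b+113\le b^7$.

\noindent\emph{Step 2: The case $3\le m<118$.}
Take $n=N-61$ and $b=2$. Use $X$, $Y$ and $-X-Y$, and let any remaining $F_k$ be zero. Again the fields sum to zero.

Equal mixtures of two actions give $-X/2$ and $-Y/2$, so a step of size $t$ takes time at most $2t$. In Lemma~\ref{lem:two}, applied with $E=E'=0$, the size of a step is at most the larger of its two levels. The total time is thus $O(\log^2N)=O(\Lambda)$.

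\noindent\emph{Step 3: The case $m=2$.}
Take $n=N-62$ and $b=2$. Besides the selectors, add one learner with coordinate $w$, and set
\[
F_1=\partial_w+\sigma(w)X,\qquad F_2=-\partial_w-\sigma(w)Y .
\]
These are game fields. While $F_1$ moves $w$ from $w_0$ to $w_1$, the other learners undergo exactly the step $(X,S(w_1)-S(w_0))$. The same holds for $F_2$, with $Y$ in place of $X$. So $S(w)$ plays the role of the level.

For $E\ge0$, let $w_-(E)\le0\le w_+(E)$ be the solutions of $S(w)=E$. For bounded $E$ they are $O(\sqrt E)$, since $\sigma'(0)>0$. For any $E_0,E_1\ge0$:
\begin{itemize}
\item playing action 1 from $w_-(E_0)$ to $w_+(E_1)$ performs $(X,E_1-E_0)$;
\item playing action 2 from $w_+(E_0)$ to $w_-(E_1)$ performs $(Y,E_1-E_0)$.
\end{itemize}
With $E_1=E_0$, these moves exchange $w_-(E_0)$ and $w_+(E_0)$ and have no other net effect. Hence any step between bounded levels $E_0,E_1\ge0$ can be performed, from either sign of $w$, in time $O(\sqrt{E_0}+\sqrt{E_1})$.

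Apply Lemma~\ref{lem:two} with $E,E'\in[0,R]$ equal to the initial and target values of $S(w)$. Correct the sign of $w$ at the end if necessary. The total time is
\[
O(n^2)\cdot O(n^{-2})+O(\log^2n)=O(\Lambda).
\]

\noindent\emph{Step 4: Normalization.}
In every case, the utility of one of the $n$ main learners depends on at most its parent, eight cyclic neighbors, $60$ selectors and $w$. Each remaining utility depends on at most $61$ learners. All utilities are bounded by $100$. Dividing them by $7000$ gives a normalized game $\Gamma_{N,m}$, and multiplies all times by $7000$.
\end{proof}

\subsection{The Optimal Steering Time}
\begin{corollary}[Replicator learners]\label{cor:tight}
Let all learners follow replicator dynamics, and fix $\delta\in(0,1/2]$. For all large $N$ and all $2\le m\le N$,
\[
\frac1{1000}\,\frac{\log^2N}{\log m}\ \le\ \inf_\Gamma T_\delta(\Gamma)\ \le\ C(\delta)\,\frac{\log^2N}{\log m}.
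\]
The infimum is over normalized games with $m$ controller actions and $N$ learners, each having between $2$ and $N$ actions. For $m\ge3$, the same bounds hold if $\Gamma$ must also satisfy both hypotheses of~\cite[Theorem~2]{zdd}. These are that a fully mixed uniformly neutralizing strategy exists, and that the fields $\eta_k$ induced on $\cX^\circ$ by $a_k-a_m$, $k<m$, are bracket generating.
\end{corollary}
\begin{proof}
The bounds are Theorems~\ref{thm:lower} and~\ref{thm:upper}, with $\kappa=1$. For $m\ge3$, the uniform strategy is uniformly neutralizing in $\Gamma_{N,m}$. Every available vector field is therefore a linear combination of the $\eta_k$. The system is controllable on $\cX^\circ=\bigcup_\delta\cK_\delta$, so these combinations have a single orbit. They are real analytic, and Proposition~\ref{prop:chow} shows that they are bracket generating.
\end{proof}

\section{Examples}
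\subsection{Examples of Choice Maps}\label{sec:choice}
\subsubsection{Replicator Dynamics}
For $h(x)=\sum_\ell x_\ell\log x_\ell$, the choice map is $Q(y)_\ell=e^{y_\ell}/\sum_je^{y_j}$. Let $y=a+\mathrm{i}v$ with $a,v$ real and $\|v\|<1$. The real part of the denominator is at least $\cos\|v\|\sum_je^{a_j}$. Hence $Q$ is holomorphic there, and
\[
\|Q(y)\|_1\le\frac1{\cos\|v\|}\le1+\|v\|^2 .
\]
Assumption~\ref{asm:analytic} thus holds with $\kappa=1$. By rescaling, it holds with constant $\kappa\ge1$ when the learners have individual learning rates of at most $\kappa$.

\subsubsection{Probit Learners}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. With two actions, the regularizer $h(x)=-\phi(\Phi^{-1}(x_1))$ gives $x_1=\Phi(y_1-y_2)$. For real $a$ and $|v|\le1$,
\begin{align*}
|\Phi(a+\mathrm{i}v)|+|1-\Phi(a+\mathrm{i}v)|&\le\int_\bbR|\phi(s+\mathrm{i}v)|\,ds\\
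&=e^{v^2/2}\le1+v^2 .
\end{align*}
So Assumption~\ref{asm:analytic} holds with $\kappa=2$. The best steering time for two-action probit learners in normalized games is again $\Theta(\Lambda)$.

\subsection{Examples of Games}
\subsubsection{Polymatrix Interactions}\label{sec:polymatrix}
In both multi-learner examples of~\cite{zdd}, each action of the controller induces a polymatrix game among the learners. That is,
\[
r_i=\sum_{j\ne i}r_{ij}(\ell_i,\ell_j,k).
\]
Suppose $|r_i|\le1$, and fix $\ell_i$ and $k$. The oscillations of the $r_{ij}$ in $\ell_j$ add up to the oscillation of $r_i$, which is at most two. Changing $x_j$ to $x_j'$ changes the expected payoff by at most $\frac12(\osc r_{ij})\|x_j-x_j'\|_1$. Such a game is therefore normalized, however dense its network, and Theorem~\ref{thm:lower} applies to it.

\subsubsection{Learners That Do Not Interact}
Suppose the payoff vectors depend only on the controller. The $m$ dual velocities are then constant. For controllability they must positively span a space of dimension at least $N$, which forces $m\ge N+1$. In $\Gamma_{N,2}$, a bounded number of interactions per payoff reduces this requirement to two actions, with a steering time of $O(\log^2N)$.

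\section{Conclusion and Further Discussions}
For replicator learners in normalized games, the best steering time is of order $\log^2N/\log m$ throughout the range $2\le m\le N$. The two proofs give the same explanation of this rate. Addressing $N$ learners with $m$ actions takes commutators of depth about $\log N/\log m$, and each level costs a polynomial factor in amplitude. Bounded influence allows the lost amplitude to be recovered at no more than an exponential rate, and coupled matching-pennies games achieve such a rate.

The upper bound uses the full strength of the continuous-time model. The controller knows the state exactly and switches actions up to $O(N^2)$ times. Many switches are unavoidable when $m$ is small. A control with $l$ constant pieces has $lm$ parameters, so reaching an open set of targets requires $l\ge N/m$.

Three questions remain open. We do not have a matching construction for non-steep regularizers such as the quadratic one. We do not know whether a smooth regularizer that violates Assumption~\ref{asm:analytic} can be steered in time $o(\Lambda)$. We also do not know the optimal time when payoffs are bounded but the influence may grow with $N$.

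\begin{thebibliography}{99}
\bibitem{agrachev} A. A. Agrachev and Y. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{anagnostides} I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, ``(Doubly) exponential lower bounds for follow the regularized leader in potential games,'' arXiv:2601.23248, 2026.
\bibitem{andrade} G. P. Andrade, R. Frongillo, and G. Piliouras, ``No-regret learning in games is Turing complete,'' arXiv:2202.11871, 2022.
\bibitem{benor} M. Ben-Or and R. Cleve, ``Computing algebraic formulas using a constant number of registers,'' \emph{SIAM J. Comput.}, vol.~21, 1992.
\bibitem{berry} D. W. Berry, G. Ahokas, R. Cleve, and B. C. Sanders, ``Efficient quantum algorithms for simulating sparse Hamiltonians,'' \emph{Comm. Math. Phys.}, vol.~270, 2007.
\bibitem{bcg} A. Blumenthal, M. Coti Zelati, and R. S. Gvalani, ``Exponential mixing for random dynamical systems and an example of Pierrehumbert,'' \emph{Ann. Probab.}, vol.~51, 2023.
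\bibitem{catalytic} H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff, and F. Speelman, ``Computing with a full memory: Catalytic space,'' in \emph{Proc. STOC}, 2014.
\bibitem{deng} Y. Deng, J. Schneider, and B. Sivan, ``Strategizing against no-regret learners,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{fliess} M. Fliess, ``Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives,'' \emph{Bull. Soc. Math. France}, vol.~109, 1981.
\bibitem{mpp} P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, ``Cycles in adversarial regularized learning,'' in \emph{Proc. SODA}, 2018.
\bibitem{pzb} F. Pasqualetti, S. Zampieri, and F. Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, 2014.
\bibitem{pierrehumbert} R. T. Pierrehumbert, ``Tracer microstructure in the large-eddy dominated regime,'' \emph{Chaos Solitons Fractals}, vol.~4, 1994.
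\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{sato} Y. Sato, E. Akiyama, and J. D. Farmer, ``Chaos in learning a simple two-person game,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~99, 2002.
\bibitem{sogy} T. Shinbrot, E. Ott, C. Grebogi, and J. A. Yorke, ``Using chaos to direct trajectories to targets,'' \emph{Phys. Rev. Lett.}, vol.~65, 1990.
\bibitem{shirikyan} A. Shirikyan, ``Euler equations are not exactly controllable by a finite-dimensional external force,'' \emph{Physica D}, vol.~237, 2008.
\bibitem{su} Y. Su and E.-V. Vlatakis-Gkaragkounis, ``The complexity of strategizing against no-regret learners: Pure when it is easy, hard even when mixed,'' arXiv:2610.36261, 2026.
\bibitem{zdd} H. Zhang, S. Du, and R. Dong, ``A controllability perspective on steering follow-the-regularized-leader learners in games,'' arXiv:2603.27081, 2026.
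\bibitem{zuyev} A. Zuyev, L. Feng, and P. Benner, ``Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems,'' arXiv:2403.06029, 2024.
\end{thebibliography}

\end{document}
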